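# Natural Algorithms that Ignore Backward Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

The slime mold *Physarum polycephalum* has inspired two dynamical systems for the transshipment problem. Both compute an electrical flow $q$ and move the capacity of each edge towards a target: $|q_e|$ on undirected graphs and $q_e$ on directed graphs. The second target can be negative, which makes the directed dynamics delicate to discretize. We ask whether it can be replaced by $\max(q_e,0)$, as is done in applied work, and show that it cannot. On a single-source instance with five vertices, the resulting dynamics, started from uniform capacities, oscillate forever and starve the only edge entering one of the sinks. This holds in continuous time and for all sufficiently small step sizes. It extends to every response function that treats forward current as usual and lets backward current speed up an edge's decay by at most a bounded factor. In continuous time, these dynamics also fail on a shortest path instance with exactly one directed source-sink path. On the positive side, crediting backward current with a weight $\theta\in(1/3,1]$ efficiently approximates the transshipment problem in which moving backward costs $1/\theta$ times as much, for unary costs and demands.

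## 1 Introduction

When spread over a maze with food at two points, *Physarum polycephalum* withdraws to a shortest route between them [8]. A model of this behavior as an adaptive electrical network [11] has become a standard example of a natural algorithm. It provably finds shortest paths [1, 3], and Straszak and Vishnoi [9] showed that its discretizations efficiently solve the transshipment problem, on undirected and on directed graphs.

Let us recall the model. We are given a graph $G=(V,E)$ with oriented edges, costs $c_e>0$ and demands $b_v$. Each edge has a capacity $x_e>0$. The conductances $x_e/c_e$ determine an electrical flow $q$ that meets the demands, and $q_e<0$ when the current runs against the orientation of $e$. Given a *response function* $\varphi$, the capacities follow

$$\dot x_e=x_e\big(\varphi(q_e/x_e)-1\big),\tag{1.1}$$

or, in discrete time with step size $h$,

$$x_e(k+1)=x_e(k)\Big(1+h\big(\varphi(q_e(k)/x_e(k))-1\big)\Big).\tag{1.2}$$

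The choice $\varphi(g)=|g|$ gives the undirected dynamics $\dot x=|q|-x$. The choice $\varphi(g)=g$ gives the directed dynamics $\dot x=q-x$ of [5].

In the directed case, one step of (1.2) can make a capacity negative. Much of the analysis in [9], including a preconditioning of the instance and a step size tuned to its costs, serves to prevent this. There is a tempting alternative. Averaging the two dynamics gives the *rectified dynamics*

$$\dot x=q^+-x,\qquad q^+:=\max(q,0).$$

Its equilibria are those of the directed dynamics, and its discretization is positive for every $h<1$. More generally, a step size that preserves positivity at every state of every instance exists exactly when $\varphi$ is bounded below. This leads to our question:

*Can a Physarum dynamics whose positivity is automatic solve directed flow problems?*

The rectified dynamics were proposed for directed shortest paths by Zhang et al. [13], and the same truncation of backward flux is used for traffic assignment [12]. It is proved in [13] that if the dynamics reach an equilibrium, then the flow lies on shortest paths. Convergence itself is supported there by experiments.

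The convergence theory has since been extended to linear programs [2, 10] and to edges that react at different speeds [4, 6]. These results use a response that either is linear or does not see the sign of the current. We know of no earlier convergence theorem or counterexample for rules of the above kind.

**1.1 Our results.** Call a locally Lipschitz function $\varphi$ *clipped* if, for some integer $\kappa\ge1$,

$$\varphi(g)=g\ \text{ for } g\ge0,\qquad 1-\kappa\le\varphi(g)\le0\ \text{ for } g<0.$$

Thus forward current acts as usual, and an edge with backward current decays at a rate between $1$ and $\kappa$. The rectified dynamics are the case $\kappa=1$. The clipped functions $\max(g,1-\kappa)$ approach the directed rule as $\kappa\to\infty$. We show that all clipped rules fail.

**Theorem 1.1 (Main theorem: directed transshipment).** *Let $\varphi$ be clipped. There is an acyclic graph with five vertices and seven edges, one of them called $e^\star$, and an integer demand vector with a single source, such that the following holds. For every $X>0$ there are positive integer costs for the other six edges and constants $M_0,K_0,h_0>0$ for which, whenever $c_{e^\star}=M\ge M_0$:*

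1. *The instance is feasible, every non-negative feasible flow uses $e^\star$, and the optimal cost is at least $M$.*
2. *The solution of (1.1) with $x_e(0)=X$ for all $e$ does not converge. Moreover, $x_{e^\star}(t)\le Xe^{-t/2}$ and $\limsup_{t\to\infty}c^\top x(t)\le K_0$.*
3. *The same holds for (1.2), with $t=hk$, for every $0<h\le h_0$.*

In particular, the dynamics miss the optimal value by an arbitrarily large factor. Also, if $e^\star$ is deleted then the instance is infeasible, yet the proof shows that the mold lives forever with bounded potentials. This contrasts with the finite-time breakdown of the directed dynamics in [9, Section C].

In continuous time, one source and one sink suffice.

**Theorem 1.2 (Main theorem: directed shortest path).** *Let $\varphi$ be clipped and let $X>0$. There is an acyclic multigraph on ten vertices, with positive integer costs, in which the only directed path from the source to the sink is a single edge $e^\star$, and for which the following holds. The solution of (1.1) with unit demand and $x_e(0)=X$ for all $e$ satisfies*
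$$0\le q_{e^\star}(t)\le x_{e^\star}(t)\le Xe^{-t/2}.$$

With $\kappa=X=1$ this is the continuous model and initialization of [13], so the convergence assumed there can fail.

Our last result describes two regimes in which a non-negative response does work. Write $g^-=\max(-g,0)$ and consider $\varphi_\theta(g)=g^++\theta g^-$. This interpolates between the rectified ($\theta=0$) and undirected ($\theta=1$) dynamics. For $\gamma\ge1$ let

$$\mathrm{cost}_\gamma(f)=\sum_e c_e(f_e^++\gamma f_e^-),$$

and let $\mathrm{opt}_\gamma$ be its minimum over all signed flows that meet the demands. Suppose that $G$ has $n$ vertices and $m$ edges and that $c$ and $b\neq0$ are integral. Put $C=\max_e c_e$ and $b_P=\sum_v b_v^+$.

**Theorem 1.3 (Asymmetric costs).** *Assume one of the following.*

- *(a) $1/3<\theta\le1$ and $\gamma=1/\theta$. Put $\delta=(3-\gamma)/9$.*
- *(b) $\theta=0$, $1\le\gamma<8$, and $\mathrm{opt}_\gamma$ is attained by a non-negative flow. Put $\delta=(8-\gamma)/32$.*

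*Let $0<\varepsilon<1$ and $Q=8nCb_P$. Run (1.2) with $\varphi_\theta$ and $0<h\le\varepsilon\delta/(3200Q^2)$, starting from $x_e(0)=b_P$. Then for every $K\ge32mCb_P/(h\delta\varepsilon)$, the flow $\bar f=\frac1K\sum_{k<K}q(k)$ satisfies $\mathrm{cost}_\gamma(\bar f)\le(1+\varepsilon)\mathrm{opt}_\gamma$.*

Part (a) holds on every instance. Part (b) concerns directed instances in which it does not pay to traverse edges backward at $\gamma$ times their cost. If this is already so for some $1\le\gamma_0<\gamma$, then $\bar f$ is nearly non-negative, since
$$(\gamma-\gamma_0)\,c^\top\bar f^-=\mathrm{cost}_\gamma(\bar f)-\mathrm{cost}_{\gamma_0}(\bar f)\le\varepsilon\,\mathrm{opt}_\gamma.$$
The case $\theta=1$ is known, with a better bound [9].

**Discussion and open problems.** Some thresholds are necessary in Theorem 1.3: part (a) is false for small $\theta>0$ and part (b) is false for large $\gamma$ (Remark 5.1). We do not claim that $1/3$ and $8$ are optimal. The costs in our counterexamples span many orders of magnitude, so the examples do not conflict with the experiments of [13]. Theorem 1.2 uses a conservation law that (1.2) does not respect exactly, and we leave its discrete version open. It is also open whether some $\varphi_\theta$ with $-1<\theta<0$ solves all directed instances.

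## 2 Technical overview

Under a clipped rule, an edge of tiny cost $e^{-T}$ behaves like a *valve* that opens quickly and closes slowly. A forward voltage makes its capacity grow almost at once. Under backward current its capacity decays at a bounded rate, so its resistance remains negligible for a time of order $T$.

We connect the source to three sinks by edges of nearly equal cost, and we join the sinks by two valves. The cost differences are of order $1/T$, and they slowly push current backward through whichever valve is open. When this valve finally closes, the backward current is expelled in time $O(\ln T)$. We orient the valves so that the resulting pulse drives the other valve forward and reopens it. The two valves then exchange roles, and this repeats forever.

The oscillator produces an alternating current. An even cheaper edge carrying this current is recharged in every period and never closes. We use such an edge to feed a sink that has no incoming edges, and adding an expensive edge into that sink gives Theorem 1.1.

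For Theorem 1.2 we must impose four demands using a single sink. We glue the network, with a twist, to its reversed copy. Symmetry then sends exactly half of the current through the unreachable vertex, and a conservation law along very long edges fixes how the other half is divided.

For Theorem 1.3 we use a potential of the form "cost minus barrier", as in [1, 9]. The closest precedent is the function $2c^\top x-\sum_e c_ef^\star_e\ln x_e$ of [4]. We replace the coefficient $2$ by a weight that depends on the optimal dual slope of each edge. This reduces the analysis to one scalar inequality per edge, in the manner of passivity arguments in circuit theory. The numbers $1/3$ and $8$ come from that inequality.

## 3 Preliminaries

All graphs are connected when directions are ignored. A *flow* is a vector $f\in\mathbb R^E$ with net inflow $b_v$ at each vertex $v$. For $e=(u,v)$ and potentials $p$ we write $\Delta_ep=p_u-p_v$. The electrical flow is the unique flow of the form $q_e=x_e\Delta_ep/c_e$, and we set $g_e=q_e/x_e=\Delta_ep/c_e$. We use the following standard facts.

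**Fact 3.1.**

1. *The electrical flow is a combination of simple paths from sources to sinks with total value $b_P$. Hence $|q_e|\le b_P$ and $c^\top|q|\le nCb_P$. If there is only one source, it has the highest potential.*
2. *Every flow $f$ and every $p\in\mathbb R^V$ satisfy $\sum_ef_e\Delta_ep=-b^\top p$.*

The dynamics are invariant under scaling $c$, and under scaling $x$ and $b$ together. We may therefore construct examples with rational data. For a clipped response,

$$\dot x_e=q_e-x_e\ \text{ if }q_e\ge0,\qquad -\kappa x_e\le\dot x_e\le-x_e\ \text{ if }q_e\le0.\tag{3.1}$$

Consequently, solutions exist and remain positive for all time. We also use the identity

$$c_e\tfrac{d}{dt}\ln x_e=\Delta_ep-c_e\qquad\text{when }q_e\ge0,\tag{3.2}$$

which underlies the earliest analyses of these systems [5, 7].

## 4 An oscillator for clipped dynamics

The first subsection describes the gadget and states the key lemma. The second proves it.

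**4.1 The gadget and its properties.** Fix a clipped $\varphi$ and $X>0$, and define

$$\Lambda=4\kappa,\qquad \eta=1/\lceil e^{3\Lambda}\rceil,\qquad L=\lceil\ln(18/\eta^2)\rceil+1,\qquad H=L+2.$$

Let $T$ be a sufficiently large integer, and put $\lambda=\Lambda/T$ and $\rho=1/\lceil e^T\rceil$. Asymptotic notation refers to $T\to\infty$. All estimates are uniform, with constants depending only on $\kappa$ and $X$.

The gadget has a source $s$, sinks $v_0,v_1,v_2,v_3$, and six edges.

| Name | Edge | Cost | Capacity | Current |
|---|---|---|---|---|
| trunk 0 | $(s,v_0)$ | $c_0=1$ | $y_0$ | $q_0$ |
| trunk 1 | $(s,v_1)$ | $c_1=1-\lambda$ | $y_1$ | $q_1$ |
| trunk 2 | $(s,v_2)$ | $c_2=1+\lambda$ | $y_2$ | $q_2$ |
| valve 1 | $(v_3,v_1)$ | $\rho$ | $x_1$ | $z_1$ |
| valve 2 | $(v_2,v_0)$ | $\rho$ | $x_2$ | $z_2$ |
| hinge | $(v_3,v_0)$ | $\rho^{4\kappa H}$ | $x_3$ | $z_3$ |

The nominal demands are $(\beta_0,\beta_1,\beta_2,\beta_3)=(2-\eta,\,2,\,\eta,\,4)$, with total $8$. Since the gadget will be part of larger networks, we allow any continuous demands $b_k(t)$ with $|b_k(t)-\beta_k|\le T^{-6}$, and call these *admissible*. All currents are then at most $9$ in absolute value.

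Throughout, $\{i,j\}=\{1,2\}$. Define

$$u_1=2-y_1,\qquad u_2=y_2-\eta,\qquad S=8-y_0-y_1-y_2,\qquad w_i=-\rho z_i/x_i,$$
$$\ell_1=c_0\ln y_0-c_1\ln y_1,\qquad \ell_2=c_2\ln y_2-c_0\ln y_0.$$

Here $w_i$ is the backward voltage on valve $i$, and $u_i$ will turn out to be a moving average of $z_i$. Call a state *regular* if all $y_k\ge\eta^2/2$, $|S|\le T^{-5}$ and $x_3\ge e^{-3\kappa HT}$. In a regular state,
$$\ell_1=\ln(y_0/y_1)+o(1),\qquad \ell_2=\ln(y_2/y_0)+o(1),\qquad |\ell_i|\le L.$$

**Lemma 4.1 (Equations of motion).** *We always have*

$$\dot u_i=z_i-u_i+O(T^{-6}),\qquad|\dot S+S|\le4T^{-6},\qquad z_3=-b_3-z_1.\tag{4.1}$$

*If $x_3\ge e^{-3\kappa HT}$, then the hinge voltage is $O(T^{-5})$ and*

$$\dot\ell_i=w_i-\lambda+O(T^{-5}).\tag{4.2}$$

*In a regular state all potential differences are $O(1)$ and, with $r_k=c_k/y_k$,*

$$w_i-\lambda=(r_0+r_i)(z_i-u_i)-r_0(z_j-u_j)+O(T^{-5}).\tag{4.3}$$

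*Further, in a regular state there are positive coefficients $\alpha,\alpha_1,\alpha_2=\Theta(1)$, continuous in the state, such that*

$$a_i:=\alpha_iw_i-z_i=-u_i+(\alpha_i+\alpha)\lambda-\alpha w_j+O(T^{-5}).\tag{4.4}$$

*Proof.* The trunk voltages $U_k=p_s-p_{v_k}$ are non-negative by Fact 3.1, so $\dot y_k=q_k-y_k$. Conservation of current gives $q_1=b_1-z_1$, $q_2=b_2+z_2$, $z_3=-b_3-z_1$ and $q_0+q_1+q_2=\sum_kb_k$. This proves (4.1).

If $x_3\ge e^{-3\kappa HT}$, the hinge voltage is at most $9e^{-\kappa HT}$ in absolute value. Hence $U_0-U_1=w_1+O(T^{-5})$ and $U_2-U_0=w_2$, and (4.2) follows from (3.2).

In a regular state $U_k=r_kq_k=O(1)$. Up to errors $O(T^{-5})$, we have $\dot y_1=-(z_1-u_1)$, $\dot y_2=z_2-u_2$ and $\dot y_0=-\dot y_1-\dot y_2$. Substituting these into (4.2) gives (4.3). Solving the two equations (4.3) for $z_i-u_i$ gives (4.4), with $\alpha=r_0/D$, $\alpha_i=(r_0+r_j)/D$ and $D=r_0r_1+r_0r_2+r_1r_2$. $\square$

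The numbers $w_i$ and $-z_i$ have the same sign, which is therefore the sign of $a_i$. It follows that $|z_i|\le|a_i|$ and $\alpha_i|w_i|\le|a_i|$. In a regular state we also have

$$w_i=O(\rho/x_i),\qquad z_i=O(x_i/\rho).\tag{4.5}$$

Finally, by (3.1) and (4.1),

$$\tfrac d{dt}(x_i-u_i)=-(x_i-u_i)+O(T^{-6})\qquad\text{while }z_i\ge0.\tag{4.6}$$

We now describe the states in which valve $i$ is about to close.

**Definition 4.1 (Boxes).** Let $\mathcal B_i$ be the compact set of states that satisfy:

1. all $y_k\ge\eta^2$, $|S|\le T^{-5}$, and all six capacities are at most $X+10$;
2. $\rho T^3\le x_i\le\rho T^5$, $\ x_j\ge e^{-2\kappa HT}$ and $u_j\ge-1/T$;
3. if $i=1$, then $u_1\le-5$ and $x_3\ge e^{-2\kappa HT}$;
4. if $i=2$, then $u_2\le-\eta/2$ and $x_3\ge e^{-\kappa HT}$.

Note that $y_1\ge7$ on $\mathcal B_1$, whereas $y_1\le2+1/T$ on $\mathcal B_2$.

**Lemma 4.2 (Alternation).** *For all admissible demands:*

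1. *The trajectory that starts with all capacities equal to $X$ reaches the interior of $\mathcal B_1$ by time $2T$.*
2. *Every trajectory that starts in $\mathcal B_i$ is in the interior of $\mathcal B_j$ at some time in $[1,HT]$.*

*Along these pieces of trajectories, $y_k=\Theta(1)$ and all potential differences are $O(1)$.*

**4.2 Proof of oscillation.** We split the proof into three facts. For a trajectory that starts in a box, (3.1) and (4.1) show that the conditions on $x_3$ and $S$ in the definition of regularity hold until time $HT$. So only the condition on the $y_k$ needs checking.

**Fact 4.3 (Closing one valve opens the other).** *Start in $\mathcal B_i$ and let $t_1=20\ln T$. On $[0,t_1]$ the state is regular and $a_i>0$. At time $t_1$,*

$$\min_k y_k\ge0.9\eta^2,\quad x_i\le\rho T^{-5},\quad u_i=O(T^{-5}),\quad u_j\ge\eta^3/40,\quad x_j\ge u_j-O(T^{-5}).$$

*If $i=1$, then also $x_3(1)\ge1/2$.*

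*Proof.* At time $0$ we have $w_i=O(T^{-3})$. By (4.4), $a_j\le O(1/T)$, and so $w_j\le O(1/T)$. Applying (4.4) again gives $a_i\ge\eta/2-o(1)>0$. Let $[0,\tau]$ be the largest initial segment of $[0,t_1]$ on which $a_i\ge0$ and all $y_k\ge\eta^2/2$. We show that neither condition becomes tight.

*Step 1: the voltage on valve $j$ has a small integral.* Since $w_i\ge0$, (4.4) gives $a_j\le-u_j+O(1/T)$. Whenever $u_j\le0$, it follows that $z_j\ge-a_j^+\ge u_j-O(1/T)$, and hence $\dot u_j\ge-O(1/T)$. Therefore, on $[0,\tau]$,

$$u_j\ge-O(\ln T/T)\qquad\text{and}\qquad w_j^+=O(\ln T/T).$$

For the negative part, (3.1) gives $\frac d{dt}\ln x_j\ge w_j^-/\rho-\kappa$. Thus

$$\int_0^\tau w_j^-\,dt\le\rho\Big(\ln\frac{X+10}{x_j(0)}+\kappa t_1\Big)=O(Te^{-T}).$$

Altogether $\int_0^\tau|w_j|\,dt=o(1)$.

*Step 2: the trunks.* By (4.2), $\ell_j(t)=\ell_j(0)+o(1)$, so $y_j/y_0$ is constant up to a factor $1+o(1)$. Since the three trunk capacities sum to $8+o(1)$,

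$$y_k(t)=y_k(0)\,\frac{8-y_i(t)}{8-y_i(0)}+o(1)\qquad\text{for }k\in\{0,j\}.\tag{4.7}$$

Equation (4.2) also gives $\ell_i(t)\ge\ell_i(0)-o(1)$. In view of (4.7), this means $u_i(t)\ge u_i(0)-o(1)$. On the other hand, $z_i\le0$ and (4.1) give $u_i(t)\le O(T^{-6})$. So, up to $o(1)$, the value $y_i(t)$ lies between $y_i(0)$ and $\beta_i$. The fraction in (4.7) is therefore at least $1-\eta/8-o(1)$, and all $y_k\ge0.9\eta^2$. For either value of $i$, (4.7) also yields

$$u_j(t)-u_j(0)=\frac{y_j(0)}{8-y_i(0)}\big(u_i(t)-u_i(0)\big)+o(1),\tag{4.8}$$

where the coefficient is at least $\eta^2/8$.

*Step 3: valve $i$ stays reversed.* If $u_i(t)\le-\eta/4$, then (4.4) and Step 1 give $a_i\ge\eta/4-o(1)>0$. Otherwise $u_i$ has increased by at least $\eta/4$, and (4.8) gives $u_j\ge\eta^3/40$. In that case $a_j<0$, so $w_j<0$, and (4.4) gives $a_i\ge\alpha_i\lambda-O(T^{-5})>0$. Hence $\tau=t_1$.

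*Step 4: the final state.* By (3.1), $x_i(t)\le\rho T^5e^{-t}$. From time $10\ln T$ on we thus have $x_i\le\rho T^{-5}$ and, by (4.5), $z_i=O(T^{-5})$. By (4.1), $u_i=O(T^{-5})$ from time $15\ln T$ on. Step 3 then gives $u_j\ge\eta^3/40$ and $z_j>0$ on $[15\ln T,t_1]$. Integrating (4.6) over this interval gives the bound on $x_j(t_1)$.

*Step 5: the hinge.* Let $i=1$ and $t\in[0,1]$. Then $x_1\ge\rho T^3e^{-\kappa}$, so $w_1=o(1)$. Both $\ell_1$ and $\ell_2$ change by $o(1)$, and hence $u_1\le-5+o(1)$. By (4.4) and Step 1, $z_1\le-5+o(1)$, so $z_3\ge1-o(1)$ by (4.1). Now (3.1) gives $x_3(1)\ge1-e^{-1}-o(1)\ge1/2$. $\square$

**Fact 4.4 (The open valve reverses and decays).** *The trajectory of Fact 4.3 stays regular until a time $\tau\in[t_1,(H-1)T]$ at which it is in the interior of $\mathcal B_j$.*

*Proof.* Let $[t_1,\tau]$ be the largest initial segment of $[t_1,HT]$ on which $x_j\ge\rho T^4$, $a_i\ge0$ and all $y_k\ge\eta^2/2$.

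On this interval $x_i$ decreases. By (4.5) and (4.1) we therefore have $z_i,u_i=O(T^{-5})$, and also $w_j=O(T^{-4})$. Now (4.4) gives $a_i=\Theta(1/T)>0$, so the second condition never becomes tight. Equations (4.1)–(4.3) give

$$\dot\ell_j=-\lambda+O(T^{-4}),\qquad z_j-u_j=-\Theta(1/T),\qquad\dot u_j=-\Theta(1/T).\tag{4.9}$$

Since $|\ell_j|\le L$ and $\lambda\ge4/T$, we get $\tau\le t_1+LT\le(H-1)T$.

As long as $u_j\ge T^{-1/2}$, we have $z_j>0$, and (4.6) gives $x_j\ge T^{-1/2}/2$. During this time each $y_k$ lies, up to $o(1)$, between its value at $t_1$ and its value in the triple $(y_0,y_1,y_2)=(6-\eta,2,\eta)$. So no condition becomes tight, and there is a time $t_2<\tau$ with

$$u_j(t_2)=T^{-1/2},\qquad y(t_2)=(6-\eta,2,\eta)+o(1),\qquad T^{-1/2}/2\le x_j(t_2)\le X+10.$$

By (4.9), $z_j<0$ after time $t_2+O(\sqrt T)$, and from then on $x_j$ decays at rate at least $1$. Hence $\tau-t_2\le T+o(T)$, and $\ell_j$ decreases by at most $\Lambda+o(1)$ on $[t_2,\tau]$. On that interval:

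- if $j=1$, then $y_2=\eta+o(1)$ and $y_1\ge2-o(1)$, so $y_0\ge5e^{-\Lambda}$;
- if $j=2$, then $y_1=2+o(1)$ and $y_0\ge6-\eta-o(1)$, so $y_2\ge\eta e^{-\Lambda}/2$.

In both cases all $y_k\ge2\eta^2$. The interval must therefore end with $x_j(\tau)=\rho T^4$.

Since $x_j$ decays at rate at most $\kappa$, we have $\tau-t_2\ge T/\kappa-o(T)$. So $\ell_j$ has decreased by at least $4-o(1)$ since $t_2$. If $j=1$, this gives $y_0/y_1<0.06$, and hence $y_1>7$ and $u_1<-5$. If $j=2$, it gives $y_2<\eta/2$, that is, $u_2<-\eta/2$.

The remaining inequalities that define $\mathcal B_j$ are also strict at time $\tau$. We have $u_i>-1/T$ and $x_i\ge\rho T^3e^{-\kappa\tau}>e^{-2\kappa HT}$. The bounds on $|S|$ and on the largest capacity are strict by (4.1) and (3.1). For the hinge,

$$x_3(\tau)\ge\tfrac12e^{-\kappa\tau}>e^{-\kappa HT}\ \text{ if }i=1,\qquad x_3(\tau)\ge e^{-\kappa HT-\kappa\tau}>e^{-2\kappa HT}\ \text{ if }i=2.\qquad\square$$

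**Fact 4.5 (The uniform start).** *The trajectory that starts with all capacities equal to $X$ reaches the interior of $\mathcal B_1$ by time $1.1T$. Until then $y_k=\Theta(1)$ and all potential differences are $O(1)$.*

*Proof.* Let $[0,\tau]$ be the largest initial segment of $[0,1.1T]$ on which $x_1,x_2\ge\rho T^4$. On it $|w_i|\le9T^{-4}$ and $x_3\ge Xe^{-1.1\kappa T}>e^{-2\kappa HT}$. By (4.2), $\ell_i(t)=-\lambda t+o(1)$.

The sum $\sum_ky_k$ stays between $\min(X,7)$ and $3X+9$, and the numbers $c_k\ln y_k$ differ by $O(1)$. Hence all $y_k=\Theta(1)$ and, up to factors $1+o(1)$,

$$y_1:y_0:y_2=e^{\lambda t}:1:e^{-\lambda t}.$$

The trunk voltages are $O(1)$ and differ by $o(1)$, so $q_k=8y_k/\sum_ly_l+o(1)$. In particular $q_1\ge\frac83-o(1)$ and $q_2\ge\frac83e^{-2.2\Lambda}-o(1)$. This gives $z_1\le-1/2$ and $z_2\ge\eta$.

It follows that $x_2\ge\min(X,\eta)$, while $x_1$ decays at a rate in $[1,\kappa]$. Thus $x_1(\tau)=\rho T^4$ and $T/\kappa-o(T)\le\tau\le T+o(T)$. At time $\tau$ we have $|S|<T^{-5}$ by (4.1). Also $\min(y_0,y_2)>2\eta$ and $y_1\ge8e^4/(e^4+2)-o(1)>7$. All inequalities that define $\mathcal B_1$ are therefore strict. $\square$

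*Proof of Lemma 4.2.* Part (1) is Fact 4.5. Part (2) follows from Facts 4.3 and 4.4. The last assertion follows from Fact 4.5 and from Lemma 4.1 applied to regular states. $\square$

## 5 Failure on directed flow problems

We now place the gadget in two larger networks. By iterating Lemma 4.2, its bounds hold for as long as the demands seen by the gadget remain admissible. (To apply the lemma up to a given time, freeze the demands after that time.)

**5.1 The transshipment problem.**

*Proof of Theorem 1.1.* Give the gadget its nominal demands and add the edge $e^\star=(s,v_3)$ of cost $M\ge M_0:=T^7$. Sending every demand directly from $s$ is feasible. Since $e^\star$ is the only edge entering $v_3$, every non-negative flow sends at least $4$ units along it.

Let $\zeta=x_{e^\star}(p_s-p_{v_3})/M\ge0$ be the current on $e^\star$. The gadget sees the nominal demands, except that $b_3=4-\zeta$. At time $0$, potential differences in the gadget are $O(1)$, because its capacities equal $X$ and its currents are at most $8$. As long as $\zeta\le T^{-6}$, they remain $O(1)$ by Lemma 4.2. This gives $g_{e^\star}=O(T^{-7})$ and $\zeta=O(T^{-7})$, so $\zeta$ never reaches $T^{-6}$.

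Hence the trajectory visits $\mathcal B_1$ and $\mathcal B_2$ alternately forever, and $y_1$ does not converge. Also $0\le g_{e^\star}\le1/4$ at all times, which gives the decay of $x_{e^\star}$. The other six capacities are at most $X+10$, so $\limsup c^\top x$ is bounded independently of $M$.

For the discrete process, regard $\mu=1/M\in[0,1/M_0]$ as a parameter. (The value $\mu=0$ amounts to deleting $e^\star$.) The vector field is locally Lipschitz in $(x,\mu)$ on the set where the gadget capacities are positive and $x_{e^\star}\ge0$.

Take any $\mu$ and any starting point in $\mathcal B_i\times[0,X]$. By the argument above, the exact trajectory reaches $\operatorname{int}\mathcal B_j\times[0,X]$ at a time in $[1,HT]$, with $g_{e^\star}\le1/4$ on the way. Euler's method converges on bounded time intervals, and it does so stably under perturbations of the starting point and the parameter. So there are a neighborhood of this starting point and parameter, and an $h'>0$, such that every discrete trajectory from the neighborhood with $h\le h'$ reaches $\mathcal B_j$ with $0\le g_{e^\star}\le1/2$ at every step. Each such step multiplies $x_{e^\star}$ by a factor in $[1-h,\,1-h/2]$.

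The same argument applies to the uniform starting point. By compactness, finitely many neighborhoods cover all the starting points and parameters. Let $h_0$ be the smallest of their step bounds. This proves part (3).

Finally, multiply the demands and capacities by the integer $1/\eta$, and the costs by a common denominator. Since $\eta$ depends only on $\kappa$ and $X$ was arbitrary, the theorem follows. $\square$

*Remark 5.1.* For the rectified rule, the compactness argument also tolerates a small perturbation of $\theta$ around $0$. So for all small $\theta\ge0$ and $h$, the current on $e^\star$ under $\varphi_\theta$ tends to zero. Before rescaling, the average flow then brings nearly $4$ units to $v_3$ backward, and its $\mathrm{cost}_\gamma$ is eventually at least $3\gamma\rho^{4\kappa H}$. On the other hand $\mathrm{opt}_\gamma\le4M+5$, and for large $\gamma$ it is attained by a non-negative flow. Thus the approximation guarantee of Theorem 1.3 fails in case (a) for small $\theta$ and in case (b) for large $\gamma$, however small the step size is.

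**5.2 The shortest path problem.**

*Proof of Theorem 1.2.* Let $J=T^7$. Form a network $N$ by adding to the gadget a vertex $P$ and, for $k=0,1,2$, exactly $\beta_k/\eta$ parallel *feeder* edges $(v_k,P)$ of cost $J-c_k$. Let $N'$ be a copy of $N$ with all edges reversed, and denote the copy of a vertex $v$ by $v'$. Identify

$$P\ \text{ with }\ v_3',\qquad v_3\ \text{ with }\ P'.$$

Add the edge $e^\star=(s,s')$ of cost $M=T^{14}$. We send $8$ units from $s$ to $s'$ and start with all capacities equal to $X$. Rescaling at the end gives unit demand and integer costs.

This graph is acyclic and has ten vertices. Without using $e^\star$, the only vertices reachable from $s$ are $v_0,v_1,v_2$ and $P=v_3'$, which has no outgoing edges. So $e^\star$ is the only directed path from $s$ to $s'$.

*Step 1: the current splits evenly.* The map that sends an edge $(u,v)$ to $(v',u')$ preserves costs and takes flows to flows. If $x$ is invariant under this map, then so is $q$, by uniqueness of the electrical flow. Hence the whole trajectory is invariant.

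Let $I_P$ and $I_3$ be the net currents that the edges of $N$ deliver to $P$ and to $v_3$. By symmetry, the edges of $N'$ remove a net current $I_3$ from $v_3'=P$. Thus $I_P=I_3$. Writing $\zeta\in[0,8]$ for the current on $e^\star$, the gadget therefore sees demands with

$$b_3=b_0+b_1+b_2=4-\zeta/2,\tag{5.1}$$

where $b_k$, for $k\le2$, is the total current on the feeders leaving $v_k$.

*Step 2: the feeders keep their proportions.* Suppose that $t=0$, or that the demands are admissible on $[0,t]$. In either case $y_k(t)=\Theta(1)$ and all potential differences in the gadget are $O(1)$.

Let $Y_k$ be the total capacity of the feeders leaving $v_k$, so that $Y_k(0)=\beta_kX/\eta$. Let $Y=Y_0+Y_1+Y_2$ and $W=p_s-p_P$. While the demands are admissible, trunks and feeders carry forward current. Hence $\dot Y=4-\zeta/2-Y$, which gives $Y=\Theta(1)$. Moreover, by (3.2),

$$\tfrac d{dt}\big(c_k\ln y_k+(J-c_k)\ln Y_k\big)=W-J.$$

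The right side does not depend on $k$. Denoting its integral over $[0,t]$ by $\Psi$, we obtain

$$(J-c_k)\ln\frac{Y_k(t)}{Y_k(0)}=\Psi+O(1).$$

One of the three ratios $Y_k(t)/Y_k(0)$ is at least $Y(t)/Y(0)$, and one is at most this. So $\Psi=O(J)$, and $\ln(Y_k(t)/Y_k(0))=\Psi/J+O(1/J)$ for each $k$. Therefore

$$Y_k(t)/Y(t)=\beta_k/4+O(1/J).\tag{5.2}$$

*Step 3: the demands stay admissible.* By Ohm's law, $b_k=Y_k(W-U_k)/(J-c_k)$ for $k\le2$, where $U_k=p_s-p_{v_k}=O(1)$. Together with (5.1), this gives $W=O(J)$, and then $b_k=Y_kW/J+O(1/J)$. By (5.1) and (5.2),

$$b_k=\tfrac{\beta_k}4\,(4-\zeta/2)+O(1/J).$$

By symmetry, $p_s-p_{s'}=W+(p_s-p_{v_3})=O(J)$. So both $g_{e^\star}$ and $\zeta$ are $O(J/M)=O(T^{-7})$. We conclude that $b_k(t)=\beta_k+O(T^{-7})$ for all four sinks.

The demands are thus strictly admissible at time $0$, and they can never reach the boundary of the admissible range. Hence $0\le g_{e^\star}\le1/2$ for all time, which proves the theorem. $\square$

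## 6 Discrete dynamics for asymmetric costs

In this section we prove Theorem 1.3. Write $\varphi=\varphi_\theta$ and $\psi(g)=g^++\gamma g^-$, and drop the subscript $\gamma$ from cost and opt.

**6.1 The potential function.** Minimizing the cost is a transshipment problem on the bidirected graph, so there is an integral optimal flow $f^\star$. In case (b) we may take $f^\star\ge0$. By duality there are potentials $p^\star$ whose slopes $g_e^\star=\Delta_ep^\star/c_e$ lie in $[-\gamma,1]$, with $g_e^\star=1$ if $f^\star_e>0$ and $g_e^\star=-\gamma$ if $f_e^\star<0$.

**Lemma 6.1 (Edge inequality).** *For every $g^\star\in[-\gamma,1]$ there is a weight $\sigma\in(0,16]$ such that, for all $g\in\mathbb R$,*

$$g(g-g^\star)-\sigma\big(\varphi(g)-1\big)\ \ge\ \delta\big(\psi(g)-g^\star g\big).$$

*Proof.* Both sides are affine in the pair $(g^\star,\sigma)$, so it suffices to treat the two endpoints. Note that $\delta\le2/9$.

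For $g^\star=1$ take $\sigma=1$. If $g\ge0$, the claim reads $(g-1)^2\ge0$. If $g=-a<0$, the left side is $a^2+(1-\theta)a+1\ge2a$, and the right side is $\delta(\gamma+1)a\le2a$.

For $g^\star=-\gamma$ take $\sigma=\gamma^2$ in case (a) and $\sigma=\gamma^2/4$ in case (b). If $g=-a<0$, the right side is zero, and the left side is $(a-\gamma)^2$ or $(a-\gamma/2)^2$, respectively. If $g\ge0$, the right side is at most $2\gamma\delta g$, and the left side is

$$g^2+(\gamma-\sigma)g+\sigma\ \ge\ (\gamma-\sigma+2\sqrt\sigma)\,g.$$

The last coefficient equals $\gamma(3-\gamma)$ in case (a) and $\gamma(8-\gamma)/4$ in case (b). Each is at least $2\gamma\delta$. $\square$

Let $\sigma_e$ be the weight for $g_e^\star$, and put $\omega_e=c_e\psi(f_e^\star)$. Then $\sum_e\omega_e=\mathrm{opt}$, and $\omega_e\ge1$ on the support of $f^\star$. Define

$$\Phi(k)=\sum_e\sigma_ec_ex_e(k)-\sum_e\omega_e\ln x_e(k).$$

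By Fact 3.1 and induction, $0<x_e(k)\le b_P$. Also $1\le\mathrm{opt}\le\mathrm{cost}(q(k))\le Q$.

**6.2 Proof of convergence.** Put $\Gamma=40Q$, so that $h\Gamma\le1/2$.

**Lemma 6.2 (Potential drop).** *For every $k$,*

$$\Phi(k+1)-\Phi(k)\le-h\delta\big(\mathrm{cost}(q(k))-\mathrm{opt}\big)+h^2\Gamma^2\,\mathrm{opt}.$$

*Proof of Theorem 1.3 assuming Lemma 6.2.* Since $x(K)\le x(0)$, we have $\Phi(0)-\Phi(K)\le16mCb_P$. Summing Lemma 6.2 over $k<K$ and using convexity of the cost,

$$\mathrm{cost}(\bar f)-\mathrm{opt}\le\frac{16mCb_P}{h\delta K}+\frac{h\Gamma^2}\delta\,\mathrm{opt}\le\frac\varepsilon2+\frac\varepsilon2\,\mathrm{opt}\le\varepsilon\,\mathrm{opt}.\qquad\square$$

*Proof of Lemma 6.2.* Suppose first that $\varphi(g_e)\le\Gamma$ on the support of $f^\star$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,

$$\Phi(k+1)-\Phi(k)\le h\sum_e(\sigma_ec_ex_e-\omega_e)\big(\varphi(g_e)-1\big)+h^2\Gamma^2\,\mathrm{opt}.\tag{6.1}$$

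Every edge satisfies $\omega_e(\varphi(g_e)-1)\ge c_ef_e^\star(g_e-g_e^\star)$. For $f_e^\star>0$ this follows from $\varphi(g)\ge g$. For $f_e^\star<0$, which occurs only in case (a), it follows from $\gamma\varphi(g)\ge-g$. By Fact 3.1 (2),

$$\sum_ec_ef_e^\star(g_e-g_e^\star)=\sum_ec_ex_eg_e(g_e-g_e^\star)\qquad\text{and}\qquad\sum_ec_eg_e^\star q_e=\mathrm{opt}.$$

Lemma 6.1 now bounds the sum in (6.1) by

$$-\delta\sum_ec_ex_e\big(\psi(g_e)-g_e^\star g_e\big)=-\delta\big(\mathrm{cost}(q)-\mathrm{opt}\big).$$

Suppose instead that $\varphi(g_e)>\Gamma$ for some $e$ in the support of $f^\star$. The linear part of $\Phi$ grows by at most $16h\,c^\top|q|\le2hQ$. The term $\omega_e\ln x_e$ grows by at least $h(\Gamma-1)/2\ge19hQ$. The other logarithmic terms decrease by at most $2h\,\mathrm{opt}\le2hQ$ in total. So $\Phi$ drops by at least $15hQ$, which is more than required. $\square$
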